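# Secure Aggregation of Compressed Models: The Per-User Load and the Margin of the Honest Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study perfectly private aggregation of the models of $N$ users, up to $T$ of whom collude with the server. The model entries lie in a finite alphabet $\mathcal A$ that need not be closed under addition, as happens with quantized, sparse or low-rank updates. A sum of models then takes more bits than one model, and we ask how large a sum each user must pay for. For bounded integers, and for low-rank matrices over a large prime field, we show that the optimal per-user load is $\Theta\big(\frac N{N-T}\log|m\mathcal A|\big)$ bits per entry for every $1\le T\le N-2$. Here $m\mathcal A$ is the set of sums of $m=\lfloor N/\max\{1,N-2T\}\rfloor$ symbols. Without an honest majority, the same formula holds for every alphabet. With an honest majority, we prove for every alphabet a lower bound in terms of the collision entropy of a sum of $m$ independent symbols. Finally, for fixed real alphabets and no honest majority, we find the exact leading constant, which shows that SwiftAgg+ is then asymptotically optimal in bits. The converses allow nonlinear schemes and any number of rounds.

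## I. Introduction

In federated learning, a server updates a global model from the sum of the local models of $N$ users. Secure aggregation [1] reveals this sum and nothing else, even if $T$ users collude with the server. Local models are large, so they are commonly quantized, sparsified, or restricted to low rank [2]. This paper asks how much of that compression survives when privacy must be information-theoretic.

Jahani-Nezhad, Maddah-Ali, Li and Caire [3] proposed SwiftAgg+, in which users exchange ramp shares [4] of their models. Model entries lie in $\{0,\dots,\ell-1\}$, and the scheme works in a field that can hold the aggregate. Its per-user load is about $\frac N{N-T}\log(\ell N)$ bits per entry, whereas the cut-set bound in [3] is $\log\ell$. Thus the scheme charges each user for a sum of $N$ models, and the bound charges for one. For other formats the gap is much wider. A $d\times d$ matrix of rank one has about $2d$ parameters, while a sum of $N$ such matrices has order $d\min\{d,N\}$.

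For uniform inputs over a finite field, where sums do not grow, the problem is solved. Chor and Kushilevitz [5] found the optimal number of messages. Yi, Zhu, Wan and Tang [6] showed that distributing keys takes $N(N-1)/(N-T)$ symbols per entry, and Sun [7] proved that this is the optimal user-to-user communication of any interactive scheme. These converses rest on the entropy of the inputs and do not address the growth of sums.

Chen, Özgür, Cormode and Bharadwaj [8] showed that if each user uploads a single masked message, that message has at least the entropy of the aggregate. They matched this bound for histograms by linear compression. The bound does not extend to users who interact, and our schemes go far below it. For top-$K$ sparsification, Tang, Zhu and Tang [9] gave a scheme whose offline cost scales with the full dimension.

For interactive secure computation, Data, Prabhakaran and Prabhakaran [10] proved lower bounds for three parties, including one for the integer sum of two bits. Damgård, Larsen and Nielsen [11] constructed functions for which the savings of packed secret sharing [12] disappear as $T$ approaches $N/2$.

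We show that the cost of aggregation itself depends on the margin $N-2T$, through the quantity
$$m\triangleq\left\lfloor\frac{N}{\max\{1,N-2T\}}\right\rfloor .$$
Our contributions are as follows.

1. For the integer alphabet of [3] and for low-rank matrices, each user pays for a sum of $m$ models. This determines the optimal load, within absolute constants, at every threshold.
2. With an honest majority, we prove a converse in terms of $m$ for every alphabet.
3. Without an honest majority, we determine the optimal load of every alphabet within a factor of 32.
4. In the same regime, we determine the leading constant for every fixed real alphabet.

Table I lists some consequences.

**Table I.** Orders of growth, in bits per entry.

| Alphabet | Size of one entry | Optimal load divided by $\frac N{N-T}$ | Threshold |
|---|---|---|---|
| $\{0,\dots,\ell-1\}$ | $\log\ell$ | $\log(\ell m)$ | all $T$ |
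| $d\times d$ matrices of rank $\le\rho$ over $\mathbb F_p$, $p\ge2N$ | $d\rho\log p$ | $d\min\{d,\rho m\}\log p$ | all $T$ |
| Vectors in $\{0,1\}^d\subset\mathbb R^d$ with at most $k\le\frac d{2N}$ ones | $k\log\frac dk$ | $Nk\log\frac d{Nk}$ | $T\ge\frac{N-1}2$ |
| $\{0,1,2,4,\dots,2^{E-1}\}$, $E\le N$ | $\log(E+1)$ | $E+\log N$ | $T\ge\frac{N-1}2$ |

**Notation:** We write $[n]=\{1,\dots,n\}$, $h=N-T$ and $g=N-2T$. The set of sums of $k$ elements of $\mathcal A$, with repetition allowed, is $k\mathcal A$. Logarithms are binary. The collision entropy is $H_2(X)=-\log\sum_x\Pr(X=x)^2$.

## II. Problem Formulation

There are a server and $N\ge3$ users, and $1\le T\le N-2$. The alphabet $\mathcal A$ is a finite set of at least two vectors over $\mathbb R$ or over a prime field. User $n$ holds $\mathbf W_n\in\mathcal A^L$, and the aggregate is $\mathbf W=\sum_n\mathbf W_n$. Every node has its own finite randomness, independent of the models and of the other nodes' randomness.

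Every two nodes are joined by a private link. A scheme is a finite sequence of transmissions, each with a prescribed sender and receiver. A message, which may be null, is a function of the sender's model, randomness and received messages. We write $\mathbf M_e$ for all messages on link $e$, in both directions. Two conditions must hold.

**1. Correctness:** For all models and all values of the randomness, the server outputs $\mathbf W$.

**2. Privacy:** Let $\mathcal T$ be a set of at most $T$ users. Its *view* consists of the models, randomness and messages of these users and of the server. The view must have the same distribution for any two model tuples that agree on $\mathcal T$ and have the same aggregate. This is the constraint of [3], which is imposed there for every joint distribution of the models.

**Definition 1 (Per-user load).** The load of a scheme is
$$R=\max\ \frac1{NL}\sum_eH(\mathbf M_e),$$
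where the maximum is over joint distributions of the models. The optimal load $R^*$ is the infimum of $R$ over all $L$ and all schemes.

The server sends nothing in our schemes. Our converses count only links between users, so they remain valid if communication with the server is free.

## III. Main Results

**Theorem 1.** *Let $\mathcal A$ be either $\{0,\dots,\ell-1\}\subset\mathbb Z$, or the set of $d\times d$ matrices of rank at most $\rho$ over $\mathbb F_p$, where $1\le\rho\le d$ and $p\ge2N$. For every $1\le T\le N-2$,*
$$R^*=\Theta\Big(\frac N{N-T}\log|m\mathcal A|\Big),$$
*with absolute implied constants.*

*Proof.* See Section VI-D.

The lower bound follows from two results that hold for all alphabets.

**Theorem 2.** *Let $T<N/2$, and let $S_m$ be the sum of $m$ independent symbols drawn from any distribution $P$ on $\mathcal A$. Then $R^*\ge\frac1{15}H_2(S_m)$.*

*Proof.* See Section VI-C.

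**Theorem 3.** *If $T\ge(N-1)/2$, then for every alphabet*
$$\frac1{16}\cdot\frac N{N-T}\log|N\mathcal A|\ \le\ R^*\ \le\ 2\cdot\frac N{N-T}\log|N\mathcal A|.$$

*Proof.* See Section VI-D.

**Remark 1.** The cut-set bound on what the server receives is $\log|N\mathcal A|$ bits per entry. Without an honest majority, the average user must therefore send, in order, $\frac N{N-T}$ times what the server needs from all users together. The server's bound can always be met: let user 1 act as the server and forward $\mathbf W$. This preserves privacy and adds at most $\log|\mathcal A|$ to $R$.

**Theorem 4.** *Fix $\mathcal A\subset\mathbb R^d$, and let $r$ be the dimension of the span of $\mathcal A-\mathcal A$ over $\mathbb Q$. As $N\to\infty$, uniformly over $(N-1)/2\le T\le N-2$,*
$$R^*=(1+o(1))\,\frac N{N-T}\,r\log N .$$

*Proof.* See Section VI-E.

**Remark 2.** The alphabet of [3] has $r=1$. For fixed $\ell$ and $T\ge(N-1)/2$, the ratio of the per-user load of SwiftAgg+ to the optimum therefore tends to one.

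**Remark 3.** In [3], up to $D$ users drop out by staying silent throughout. A one-bit roll call identifies them at a cost independent of $L$. Conversely, fixing the dropout set gives a scheme for the survivors. Hence, when $D$ users drop out, our results apply to the survivors with $N-D$ in place of $N$.

## IV. Illustrative Examples

### A. Binary models

Let $\mathcal A=\{0,1\}\subset\mathbb Z$. The optimal load is $\Theta(1)$ at $T=N/3$. It rises to $\Theta(\log\log N)$ at $T=N/2-N/\log N$ and to $\Theta(\log N)$ at $T=N/2-\sqrt N$, although the honest users are still a majority. At $T=3N/4$ it is $(4+o(1))\log N$.

Informally, the margin enters as follows. Half of the users exceed an admissible coalition by only $g/2$ members. Together they therefore learn $O(gR)$ bits per entry about the other half, or $O(R/m)$ bits about a typical user. Now place one user between two such halves. Given the messages between the halves, the partial sum of one half must be almost invariant under adding that user's model. It is then spread out as much as a sum of about $m$ models. The links of the single user must resolve this uncertainty.

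### B. Rank-one models

Let $N=12$ and $T=2$, and let each entry be a matrix $uv^{\mathsf T}$ with $u,v\in\mathbb F_p^d$. SwiftAgg+ applied to these matrices sends $1.2d^2$ field symbols per user and entry.

Instead, each user can pack the factors of four entries into polynomials of degree five, at a cost of $11\cdot2d/4=5.5d$ symbols per entry. Products of these polynomials have degree ten, so the twelve users can multiply and add their shares locally. A difference of two aggregates has rank at most 24, so a linear hash of $48d$ symbols per entry identifies the aggregate. Scheme 2 below delivers this hash with $18d$ further symbols per user, for a total of $23.5d$.

For large $N\le d$, Theorem 1 gives $\Theta(d)$ symbols at $T=N/3$, $\Theta(d\sqrt N)$ at $T=N/2-\sqrt N$, $\Theta(dN)$ at $T=N/2$, and $\Theta(dN^2)$ at $T=N-2$.

## V. The Proposed Schemes

The schemes combine known tools: linear compression of a sum [13], [8], multiplication of packed shares [14], [12], and secret sharing on algebraic curves [15].

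A *sharing system* over a finite field $\mathbb F$ is a linear space whose elements determine linearly a secret in $\mathbb F^K$ and one share per user, subject to two conditions.

- (S1) The $N$ shares determine the secret.
- (S2) For any $T$ users and any secret, some element has that secret and gives those users zero shares.

The *expansion* is the total length of the shares divided by $K$. To *share* a value, a user draws a fresh uniform element with that secret and sends out the shares. Long vectors are shared block by block, and padding is negligible as $L\to\infty$.

The *ramp system* of [3] consists of the polynomials of degree less than $N$ over a field with more than $N$ elements. The secret is the lowest $h$ coefficients, and the shares are the values at $N$ distinct nonzero points. Its expansion is $N/h$.

### A. Scheme 1: Any alphabet and any threshold

**1) Hashing:** Let $\Delta=N\mathcal A-N\mathcal A$. If $\mathcal A$ is real, identify the group it generates with some $\mathbb Z^s$, and reduce modulo a prime $p$ that sends no nonzero element of $\Delta$ to zero. In either case we now work over a prime field $\mathbb F_p$ that does not depend on $L$.

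Let $k$ be the least integer with $p^k\ge|\Delta|^L$. A uniformly random linear map to $\mathbb F_p^k$ annihilates a given nonzero vector with probability $p^{-k}$. By the union bound, some linear map $\phi$ annihilates no nonzero element of $\Delta^L$. This map is injective on $(N\mathcal A)^L$, and its output has $L\log|\Delta|+O(1)$ bits as $L\to\infty$.

**2) Sharing:** User $n$ shares $\phi(\mathbf W_n)$ in the ramp system over an extension of $\mathbb F_p$.

**3) Recovery:** Each user sends the sum of its shares to the server, which obtains $\phi(\mathbf W)$ and hence $\mathbf W$.

### B. Scheme 2: Low-rank matrices, $T<N/2$

Let $K=\lceil g/2\rceil$. We use polynomials over $\mathbb F_p$ of degree less than $K+T$. The secret consists of the values at $K$ points, and the shares are the values at $N$ other points $\alpha_1,\dots,\alpha_N$.

**1) Sharing the factors:** User $n$ writes each entry as $UV^{\mathsf T}$ with $U,V\in\mathbb F_p^{d\times\rho}$. For each batch of $K$ entries, it shares the factors using matrix polynomials $U_n(x)$ and $V_n(x)$.

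**2) Local aggregation:** User $t$ computes $\sum_nU_n(\alpha_t)V_n(\alpha_t)^{\mathsf T}$ for each batch. Call the resulting list $\mathbf Q_t$. The products have degree at most $2(K+T-1)\le N-1$. By interpolation, there are constants $c_{kt}\in\mathbb F_p$ such that $\sum_tc_{kt}\mathbf Q_t\in(N\mathcal A)^{L/K}$ lists the $k$th entry of every batch of $\mathbf W$.

**3) Recovery:** Let $\phi$ be the hash of Scheme 1 for length $L/K$. User $t$ shares $\phi(\mathbf Q_t)$ in the ramp system. For each $k\in[K]$, the users combine these sharings with the coefficients $c_{kt}$ and send their shares to the server. The server obtains $\phi(\sum_tc_{kt}\mathbf Q_t)$ for every $k$, and hence $\mathbf W$.

### C. Scheme 3: Bounded integers, $T<N/2$

Let $\nu=(2\ell m)^6$. If $N\le\nu$, we use Scheme 1. Otherwise, choose a prime $\nu\ell<p\le2\nu\ell$ and let $\mathbb F=\mathbb F_{p^2}$.

There are curves over $\mathbb F$ whose genus tends to infinity and whose ratio of rational points to genus tends to $p-1$ [16]. Fix one with genus $G\ge N$ and at least $(p-2)G$ rational points. Let $\mathcal F_\delta$ be the space of functions with no pole except one of order at most $\delta$ at a fixed rational point. We use three standard facts about these spaces and the remaining rational points [17]:

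- The values of a function in $\mathcal F_\delta$ at any $\delta-2G+1$ points can be prescribed freely.
- Its values at any $\delta+1$ points determine it.
- A product of two functions in $\mathcal F_\delta$ lies in $\mathcal F_{2\delta}$.

Give each user $u=\lceil6G/g\rceil$ points. Since $N/g\le2m$, we have $6G\le Nu\le14mG$. Place the secret at $K$ further points and take $\delta=Tu+K+2G-1$. Then (S2) holds, and (S1) holds if $\delta<Nu$. We use two choices of $K$, and the curve has enough points for both.

- The *additive system* has $K=hu-2G\ge Nu/6$. Here $\delta=Nu-1$, and the expansion is at most 6.
- The *multiplicative system* has $K=G$. Here $2\delta=2Tu+6G-2<Nu$, and the expansion is at most $14m$.

**1) Grouping and sharing:** Split the users into $\Gamma=\lceil N/\nu\rceil$ groups of size at most $\nu$. Each user shares its model among all $N$ users in the additive system. The users add the shares that come from the same group. The group sums are less than $p$, so no wrap-around occurs.

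**2) Adding the group sums:** Consider the following circuit over $\mathbb F$, whose inputs are the summed shares of one block.

- It recovers the group sums by linear operations.
- It extracts their bits. Each bit is a polynomial of degree less than $p$ in the group sum, and takes $O(\sqrt p)$ nonscalar multiplications [18].
- It adds the $\Gamma$ integers with a balanced tree of binary adders, using $O(\Gamma\log p)$ Boolean gates per entry.

The outputs are the bits of $\mathbf W$. Per entry, the circuit has $O(\Gamma\sqrt p\log p)$ inputs, nonscalar multiplications and outputs in total.

The users evaluate this circuit on $G^2$ blocks at once. Each wire holds a $G\times G$ array, whose rows are stored in the multiplicative system. Inputs are shared by their owners, and affine gates are evaluated locally.

At a multiplication gate, local products give the values of functions $f_1,\dots,f_G\in\mathcal F_{2\delta}$, one per row. Since $2\delta<Nu$, entry $(i,j)$ of the product array equals $\sum_xc_{jx}f_i(x)$, where $x$ ranges over the users' points and the $c_{jx}$ are constants. The owner of $x$ shares $(f_1(x),\dots,f_G(x))$. Combining these sharings with the coefficients $c_{jx}$ gives a sharing of column $j$ in $\mathcal F_\delta$. A second such transposition restores the rows.

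**3) Recovery:** In a final round, the users transpose each output wire once and send their shares of the columns to the server.

## VI. Theoretical Analysis

### A. Communication Loads

In Scheme 1, each user sends $N-1$ shares to users and one to the server. Hence
$$R^*\le\frac Nh\log|\Delta|\le\frac{2N}h\log|N\mathcal A|.\tag{1}$$

In Scheme 2, we have $\log|\Delta|\le2N\log|\mathcal A|\le4Nd\rho\log p$, $h>N/2$ and $N/K\le4m$. Therefore
$$R^*\le\frac NK\,2d\rho\log p+\frac{N-1+K}{h}\cdot\frac{\log|\Delta|}K=O(md\rho\log p).\tag{2}$$

In Scheme 3 with $N>\nu$, Step 1 costs $O(\log p)$ bits per user and entry. A transposition sends at most $(Nu)^2$ symbols for $G^2$ values. So each input, multiplication or output costs $O(m^2)$ symbols in total. Since $\Gamma\le2N/\nu$ and $p\le(2\ell m)^7$,
$$R^*=O\Big(\log p\cdot\Big(1+\frac{m^2\sqrt p\log p}{\nu}\Big)\Big)=O(\log(\ell m)).\tag{3}$$
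For $N\le\nu$, the bound $O(\log(\ell m))$ follows from (1).

### B. Tools for the Converses

Fix a scheme with load $R$, and put
$$\omega=\frac{2LR}{N-1}.$$
Under every model distribution, the average of $H(\mathbf M_e)$ over the links between users is at most $\omega$. We let the server announce $\mathbf W$ to every user at the end, which affects neither these links nor privacy. For a set $\mathcal B$ of users, $\partial\mathcal B$ denotes the links with exactly one end in $\mathcal B$, including links to the server.

We use the standard *rectangle property*. Group the nodes into parties, and consider only messages between parties. The models and randomness that produce a given initial sequence of these messages form a product set. Each party's factor is determined by the messages it sent or received. Consequently, suppose the parties' models are independent. Then, given a party's own earlier messages, its next message is independent of all other earlier messages and the other parties' models.

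The first lemma is a standard cut argument; see [5], [7], [10].

**Lemma 1.** *The messages on $\partial\mathcal B$ determine $\sum_{n\in\mathcal B}\mathbf W_n$.*

*Proof.* Take two executions that agree on $\partial\mathcal B$. In the second, replace the models and randomness of $\mathcal B$ by those of the first. The server's output does not change. By correctness, neither does the sum over $\mathcal B$. ∎

**Lemma 2.** *Let $\mathcal H_1,\mathcal H_2,\dots$ be sets of at least $h$ users each that form a connected hypergraph on $[N]$. Consider any set of links, none of which has both ends in the same $\mathcal H_j$. The joint distribution of their messages is unchanged if the model entries are permuted among the users, with a separate permutation for each of the $L$ coordinates.*

*Proof.* For every $j$, these messages belong to the view of $[N]\setminus\mathcal H_j$. By privacy, their distribution is unchanged when two users of $\mathcal H_j$ exchange their entries in one coordinate. By connectivity, these exchanges generate all the permutations. ∎

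For a single link $e=\{n,n'\}$, apply Lemma 2 with $[N]\setminus\{n\}$ and $[N]\setminus\{n'\}$. It shows that $H(\mathbf M_e)$ is unchanged when the users' roles in a model distribution are permuted. Assigning the roles uniformly at random then gives the following rule.

**Averaging.** Suppose that, for every assignment of roles, the entropies of $j$ designated links between users sum to at least $x$. Then $j\omega\ge x$.

The next lemma compares two model distributions, in the spirit of the distribution switching of [10]. It exploits the fact that certain links must hide the direction in which the aggregate flows.

**Lemma 3.** *Partition the users into nonempty sets $\mathcal B,\mathcal C,\mathcal E$ with $k=|\mathcal B|\le|\mathcal C|$. Let $\mathcal B_0\subseteq\mathcal B$ be nonempty, with $|\mathcal E|+|\mathcal B_0|\ge h$. If $\mathcal B_0=\mathcal B$ or $k\ge h$, then*
$$2|\mathcal E||\mathcal B_0|\,\omega\ge L\log|k\mathcal A|.$$

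*Proof.* Let $U$ be the messages between $\mathcal E$ and $\mathcal B_0$. Let $Y=(Y_1,Y_2,\dots)$ be the other messages on $\partial\mathcal B$, in order of transmission. Lemma 2 applies to $Y$ with the sets $\mathcal E\cup\mathcal B_0$ and $\mathcal E\cup\mathcal C$, together with $\mathcal B$ if $\mathcal B_0\ne\mathcal B$.

In the first distribution, the sum over $\mathcal B$ is uniform on $(k\mathcal A)^L$ and all other models are constant. In the second, $\mathcal B$ exchanges its models with $k$ users of $\mathcal C$. The law of $Y$ is the same in both, and $Y$ contains $\mathbf W$. Hence every term of
$$L\log|k\mathcal A|=I(\mathbf W;Y)=\sum_tI(\mathbf W;Y_t\mid Y_{<t})\tag{4}$$
has the same value under the two distributions.

If $Y_t$ enters $\mathcal B$, evaluate its term under the first distribution. Let $U'$ be the part of $U$ sent before $Y_t$. Here $\mathbf W$ is a function of the models in $\mathcal B$, so the rectangle property gives $I(\mathbf W;Y_t\mid Y_{<t},U')=0$. Thus
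$$I(\mathbf W;Y_t\mid Y_{<t})\le I(U';Y_t\mid Y_{<t})\le I(U;Y_t\mid Y_{<t}).$$
These terms sum to at most $I(U;Y)\le H(U)$.

If $Y_t$ leaves $\mathcal B$, use the second distribution, under which $\mathbf W$ is a function of the models outside $\mathcal B$. The same argument bounds the sum of these terms by $H(U)$.

In both cases, $H(U)\le\sum_eH(\mathbf M_e)$, where $e$ ranges over the $|\mathcal E||\mathcal B_0|$ links of $U$. This sum is the same under the two distributions, so by (4) it is at least $\frac L2\log|k\mathcal A|$. Averaging completes the proof. ∎

### C. Proof of Theorem 2

We first show that a random variable which hides an added model must be spread out. The construction is related to the random-walk inequality of Kaimanovich and Vershik [19] and to Tao's entropic Balog–Szemerédi–Gowers argument [20].

**Lemma 4.** *Let $a,b,Y$ be finitely supported, where $a\sim P^{\otimes L}$ and $b$ lies in the same vector space as $a$. Put $\varepsilon=I(a;Y,b)+I(a;Y,a+b)$. Then*
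$$H(b\mid Y)\ge L\,H_2(S_m)-m\varepsilon .$$

*Proof.* Draw $(Y,b_0)$ with the law of $(Y,b)$. For $t=1,\dots,m$, use fresh randomness to do the following.

1. Draw $a_t$ from the law of $a$ given $Y$ and $b=b_{t-1}$.
2. Draw $a'_t$ from the law of $a$ given $Y$ and $a+b=a_t+b_{t-1}$.
3. Set $b_t=b_{t-1}+a_t-a'_t$.

By induction, both $(Y,b_{t-1},a_t)$ and $(Y,b_t,a'_t)$ have the law of $(Y,b,a)$.

Compare the law of $(a_1,a'_1,\dots,a_m,a'_m)$ given $(Y,b_0)$ with the law of $2m$ independent copies of $a$. By the chain rule, their relative entropy, averaged over $(Y,b_0)$, equals $m\varepsilon$.

Under the independent law, $\sum_t(a_t-a'_t)$ takes each value with probability at most $2^{-LH_2(S_m)}$, by the Cauchy–Schwarz inequality. Under the constructed law, this sum equals $b_m-b_0$. Data processing for relative entropy gives
$$m\varepsilon\ge L\,H_2(S_m)-H(b_m-b_0\mid Y,b_0)\ge L\,H_2(S_m)-H(b\mid Y).\qquad∎$$

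**Step 1: Information in the aggregate.** Lemma 3 with $|\mathcal B|=|\mathcal C|=T$, $|\mathcal E|=g$ and $\mathcal B_0=\mathcal B$ gives $L\log|T\mathcal A|\le2gT\omega$.

Let $S_j=X_1+\dots+X_j$, with the $X_i\sim P$ independent. The increments $H(S_j)-H(S_{j-1})=I(X_1;S_j)$ are nonincreasing by data processing, so $H(S_j)/j$ is nonincreasing. Therefore
$$\frac{L\,H(S_j)}j\le\frac{L\log|T\mathcal A|}T\le2g\omega\qquad\text{for }j\ge T.\tag{5}$$

**Step 2: Leakage just above the threshold.** From now on, all model entries are independent with law $P$. Let $\mathcal B$ be a set of at least $T$ users whose complement $\mathcal B^c$ has $j\ge T$ users. Let $V_{\mathcal B}$ consist of the models of $\mathcal B$, the messages on $\partial\mathcal B$, and the messages on all server links.

Choose $\mathcal T\subseteq\mathcal B$ of size $T$, and let $U^*$ be the messages between $\mathcal B\setminus\mathcal T$ and $\mathcal B^c$. Then $V_{\mathcal B}$ is a function of three items:

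- the models of $\mathcal B$ together with $\mathbf W$, which give $LH(S_j)$ bits about the models of $\mathcal B^c$;
- the view of $\mathcal T$, which by privacy adds nothing to the first item;
- $U^*$, which adds at most $H(U^*)$.

Since the models are independent,
$$\sum_{i\notin\mathcal B}I(\mathbf W_i;V_{\mathcal B})\le I\big((\mathbf W_i)_{i\notin\mathcal B};V_{\mathcal B}\big)\le L\,H(S_j)+H(U^*).$$
The messages $U^*$ occupy $j(|\mathcal B|-T)$ links. Divide by $j$, and average over $\mathcal B$ of the given size and over $\mathcal T$. By (5), for a uniform $i\notin\mathcal B$,
$$\mathbb E\,I(\mathbf W_i;V_{\mathcal B})\le(2g+|\mathcal B|-T)\,\omega.\tag{6}$$

**Step 3: One user between two halves.** Partition the users uniformly at random into $\{i\}$, $\mathcal B$ and $\mathcal C$, with $|\mathcal B|=\lfloor(N-1)/2\rfloor$. Both $\mathcal B$ and $\mathcal C$ meet the size conditions of Step 2.

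For each partition, put $a=\mathbf W_i$ and $b=\sum_{n\in\mathcal B}\mathbf W_n$. Let $Y$ consist of the messages between $\mathcal B$ and $\mathcal C$ and those on all server links. The pair $(Y,b)$ is a function of $V_{\mathcal B}$. The pair $(Y,a+b)$ is a function of $V_{\mathcal C}$, because $a+b=\mathbf W-\sum_{n\in\mathcal C}\mathbf W_n$. Applying (6) twice gives
$$\mathbb E\,\varepsilon\le(4g+N-1-2T)\,\omega=(5g-1)\,\omega.$$

By Lemma 1, $b$ is determined by $Y$ and the messages between $i$ and $\mathcal B$. Hence $\mathbb E\,H(b\mid Y)\le\frac{N-1}2\omega$. Lemma 4 and $mg\le N$ now yield
$$L\,H_2(S_m)\le\Big(\frac{N-1}2+5N-1\Big)\omega=\frac{11N-3}{N-1}\,LR\le15LR.\qquad∎$$

### D. Proofs of Theorems 3 and 1

*Theorem 3.* The upper bound is (1). For the lower bound, apply Lemma 3 with $|\mathcal E|=1$, $k=\lfloor(N-1)/2\rfloor$ and $|\mathcal B_0|=h-1$. Its conditions hold because $T\ge(N-1)/2$ implies $k\ge h-1$. We obtain
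$$R\ge\frac{N-1}{4(h-1)}\log|k\mathcal A|\ge\frac N{4h}\log|k\mathcal A|.$$
Finally, $N\le4k$ gives $|N\mathcal A|\le|k\mathcal A|^4$. ∎

*Theorem 1.* If $T\ge N/2$, then $m=N$ and Theorem 3 applies. Suppose $T<N/2$, so that $1\le N/h\le2$.

For integers, $|m\mathcal A|=m(\ell-1)+1$, and the upper bound is (3). If $P$ is uniform on $\mathcal A$, then $H_2(S_m)\ge\log\ell$. If $P$ is uniform on $\{0,1\}$, then
$$H_2(S_m)=-\log\Big(4^{-m}\binom{2m}m\Big)\ge\tfrac12\log m.$$
One of these bounds is at least $\frac13\log(\ell m)$, and Theorem 2 gives the lower bound.

For matrices, put $j=\min\{d,\rho m\}$. The set $m\mathcal A$ consists of the matrices of rank at most $j$, so $p^{dj}\le|m\mathcal A|\le p^{2dj}$. The upper bound follows from (2) and from (1), which gives $R^*\le2d^2\log p$.

For the lower bound, let $P$ be the law of the product of a uniform $d\times\rho$ matrix and an independent uniform $\rho\times d$ matrix. Then $S_m=UV^{\mathsf T}$, with $U$ and $V$ independent and uniform in $\mathbb F_p^{d\times\rho m}$. Given $U$, each value of $S_m$ has probability at most $p^{-d\operatorname{rank}U}$.

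Reveal the first $j$ columns of $U$ in turn. Column $i$ raises the rank except with probability at most $p^{i-1-d}$. Since $p\ge4$,
$$\mathbb E\,p^{-d\operatorname{rank}U}\le\prod_{i=1}^j\big(p^{-d}+p^{i-1-d}\big)\le2^jp^{-j(d+1)/2}\le p^{-jd/2}.$$
Thus $H_2(S_m)\ge\frac12dj\log p$, and Theorem 2 completes the proof. ∎

### E. Proof of Theorem 4

The set $\mathcal A-\mathcal A$ generates a group isomorphic to $\mathbb Z^r$, so $|\Delta|=O(N^r)$. The upper bound follows from (1).

The lower bound needs a multiparty extension of the three-party inequality in [10, Lemma 6].

**Lemma 5.** *Group the nodes into parties $0,1,\dots,q$ and $O$, with independent models. Let $M$ be the messages on some chosen links that join distinct parties among $0,\dots,q$. Let $Z$ be all other messages between parties. For $i\in[q]$, obtain $Z^i$ from $Z$ by deleting the messages between $i$ and $O$. Then*
$$\sum_{i=1}^qI(M;Z\mid Z^i)\le I(M;Z).$$

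*Proof.* The claim is that $\Phi=\sum_iI(M;Z^i)-(q-1)I(M;Z)$ is nonnegative. Evaluate $\Phi$ on the messages sent so far. It starts at zero, and we show that a new message $X$ cannot decrease it. No term $I(M;Z^i)$ ever decreases. So it suffices to find $q-1$ of these terms that grow at least as much as $I(M;Z)$.

If $O$ sends $X$, then $I(M;Z)$ grows by $I(X;M\mid Z)$, which is zero by the rectangle property.

Suppose that a party $j\ne O$ sends $X$. For each $i\in[q]\setminus\{j\}$, the pair $(M,Z^i)$ contains all earlier messages between $j$ and the other parties. The rectangle property gives $H(X\mid M,Z^i)=H(X\mid M,Z)$. There are two cases.

- If $X$ joins $M$, the increments satisfy $I(X;Z^i\mid M)=I(X;Z\mid M)$.
- If $X$ joins $Z$, it also joins $Z^i$. Since $H(X\mid Z^i)\ge H(X\mid Z)$, the increments satisfy $I(X;M\mid Z^i)\ge I(X;M\mid Z)$.

There are at least $q-1$ such indices $i$. ∎

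Let $N$ be large, and let $\mathcal H$ be a set of $h$ users. Choose a set $\mathcal B$ as follows.

- If $h\le N/4$, take $|\mathcal B|=\lceil N/4\rceil$ with $|\mathcal B\cap\mathcal H|=1$.
- If $h>N/4$, take $\mathcal B\subset\mathcal H$ with $|\mathcal B|=\lceil N/\log N\rceil$.

Let $\mathcal C=[N]\setminus(\mathcal B\cup\mathcal H)$ and $q=|\mathcal H\setminus\mathcal B|$. In both cases,
$$q=(1-o(1))(h-1),\qquad\log|\mathcal B|=(1-o(1))\log N,\qquad|\mathcal C|\ge\max\{h-1,|\mathcal B|\}.$$
Party $0$ is $\mathcal B$, the parties $1,\dots,q$ are the users of $\mathcal H\setminus\mathcal B$, and $O$ is $\mathcal C$ together with the server. Let $M$ be the messages on those links inside $\mathcal H$ that join distinct parties.

Choose $a_0,\dots,a_r\in\mathcal A$ affinely independent over $\mathbb Q$, and put $\kappa=\lfloor|\mathcal B|/r\rfloor$. Let $\beta$ and $\gamma$ be independent and uniform on $\{0,\dots,\kappa\}^{L\times r}$. In coordinate $l$, for each $s\in[r]$, give the symbol $a_s$ to $\beta_{ls}$ users of $\mathcal B$ and to $\gamma_{ls}$ users of $\mathcal C$, by a fixed rule within each set. All other entries are $a_0$.

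The sum over $\mathcal B$ determines $\beta$. Lemma 1 applied to $\mathcal B$ shows that $\beta$ is a function of $(M,Z^i)$. Applied to $\mathcal B\cup\mathcal H$, it shows that $\beta$ is also a function of $Z$. Hence
$$I(M;Z\mid Z^i)\ge H(\beta\mid Z^i).$$

Lemma 2 applies to $Z^i$ with the sets $\mathcal H$ and $\mathcal C\cup\{i\}$, together with $\mathcal B$ when $h\le N/4$. So the law of $Z^i$ depends on $(\beta,\gamma)$ only through $\beta+\gamma$, and
$$H(\beta\mid Z^i)\ge H(\beta\mid\beta+\gamma)\ge Lr\log\frac{(\kappa+1)^2}{2\kappa+1}\ge Lr\log\frac{|\mathcal B|}{2r}.$$
Lemma 5 now gives $H(M)\ge qLr\log(|\mathcal B|/2r)$. Since $M$ occupies at most $\binom h2$ links, averaging yields
$$R\ge\frac{N-1}h\cdot\frac q{h-1}\cdot r\log\frac{|\mathcal B|}{2r}=(1-o(1))\,\frac Nh\,r\log N.\qquad∎$$

### F. Proof of Privacy

The three schemes have a common form. Every message between users is a share of a fresh sharing. The last round creates sharings $f_j$ of values $y_j$, all in one sharing system. The server then receives the shares of fixed combinations $\sum_jc_{kj}f_j$, whose secrets $\sum_jc_{kj}y_j$ are functions of $\mathbf W$.

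Fix a coalition. By (S2), each sharing system has a linear map $y\mapsto\psi_y$ such that $\psi_y$ has secret $y$ and gives the coalition zero shares. Adding $\psi_{y'-y}$ turns a uniform sharing of $y$ into a uniform sharing of $y'$. So the shares that the coalition receives from an honest user's sharing have a fixed law, independent of the past. Before the last round, the law of its view therefore depends only on its own models.

Now take two histories up to the last round with the same coalition view and the same aggregate. Let $y_j$ and $y'_j$ be the values about to be shared. They coincide when the sender is in the coalition, and $\sum_jc_{kj}(y'_j-y_j)=0$ for every $k$. Couple the last rounds by setting $f'_j=f_j+\psi_{y'_j-y_j}$. The coalition's own sharings and its received shares are unchanged. By linearity, so is every combination sent to the server.

The law of the remaining view thus depends only on the earlier view and on $\mathbf W$, which proves privacy. ∎

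## VII. Conclusion

For bounded integers and low-rank matrices, each user in secure aggregation pays for a sum of about $N/(N-2T)$ models while the honest users are a majority. Once that majority is lost, each user pays for the whole aggregate, whatever the alphabet, and SwiftAgg+ is asymptotically optimal in bits on any fixed integer range.

Our schemes use long blocks and all links, and we have not addressed the cost of decoding the hash. For general alphabets with an honest majority, we have proved the converse of Theorem 2 but no matching scheme. Whether the formula of Theorem 1 holds for all of them remains open.
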